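\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\val}{\mathsf{val}}
\newcommand{\pval}{\mathsf{pval}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Efficiency Bound for the\\ Generalized Second-Price Auction with Value Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the price of anarchy of the generalized second-price auction when bidders maximize value under a return-on-investment constraint. Deng, Mahdian, Mao, Mirrokni, Zhang and Zuo bounded it from below in terms of the discount factors of the slots. We give a self-contained proof of their bound that takes about a page. Like the original, it covers any number of auctions with at least two slots each, arbitrary discount factors, and randomized bids. One linear inequality per auction replaces both their charging scheme and their convex-hull argument. We also determine all nonnegative coefficients for which this inequality is valid, which strictly improves the bound for some discount factors.
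\end{abstract}

\section{Introduction}

The generalized second-price (GSP) auction is the standard way to sell a ranked list of ad slots~\citep{edelman,varian}. Its efficiency is usually measured by the price of anarchy (PoA)~\citep{kp}, which we take to be the fraction of the optimal welfare that every equilibrium is guaranteed to achieve. When bidders maximize quasi-linear utility and do not overbid, this fraction is at least an absolute constant~\citep{lucier,caragiannis}.

Many bids are now placed by {\em autobidders}, which are modeled as {\em value maximizers}: they collect as much value as a return-on-investment (ROI) constraint allows~\citep{abm}. For such bidders, \citet{source} showed that GSP has no constant guarantee. Their main theorem is an explicit lower bound on the PoA in terms of the discount factors, i.e., the relative click rates of the slots. To our knowledge, theirs is the only proof in the literature. It uses a two-dimensional charging scheme within each auction, followed by a geometric argument across auctions. The purpose of this paper is to {\em prove the same theorem with neither of these tools}.

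\subsection{Our Results}

We prove the main theorem of \citet{source}, with the same bound and in the same model (Theorem~\ref{thm:main}). The proof rests on one inequality (Lemma~\ref{lem:one}): the optimal welfare of an auction is at most $\lambda$ times the value that bidders would get by unilaterally bidding truthfully, plus $\mu$ times the revenue. The bound is $1/(\lambda + \mu)$ for an explicit choice of the weights $\lambda$ and $\mu$, and equal weights give their simplified bound (Corollary~\ref{cor:simple}). The entire proof is in Sections~\ref{sec:one} and~\ref{sec:all}, and it invokes no outside result.

As a supplement, we characterize the nonnegative weights for which the inequality always holds (Theorem~\ref{thm:weights}). We use this to show that the PoA is exactly $5/11$ in a three-slot example where Theorem~\ref{thm:main} gives $5/13$.

\subsection{Further Related Work}

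Adding up unilateral deviations in a linear inequality is the smoothness method of \citet{roughgarden} and \citet{st}. We also borrow a dichotomy from the analysis of GSP for utility maximizers~\citep{lucier,caragiannis}: either a deviating bidder reaches her slot in the optimal allocation, or the bid occupying that slot is high. Section~\ref{sec:glance} lists the ideas that we keep from \citet{source}.

In autobidding, bounding the optimal welfare by value plus revenue goes back to \citet{abm} and \citet{towards}. \citet{shopping} use such an inequality to obtain a PoA of $1/2$ for GSP with several ads per bidder, when each bidder scales all her values by one multiplier. Smoothness is applied to first-price auctions with autobidders by \citet{colini}, and to GSP with budgets under a no-overbidding condition by \citet{kroll}. In the model studied here, bidders may overbid in some auctions and underbid in others. See \citet{survey} for a survey.

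\section{Preliminaries}

\paragraph{Ad auctions.}
We use the model of \citet{source}. There are $n$ bidders and $m$ auctions, each with $s \ge 2$ slots. Auction $j$ has discount factors $d_{j,1} \ge \dots \ge d_{j,s} \ge 0$ with $d_{j,1} > 0$, and we put $d_{j,k} = 0$ for $k > s$. (The formula in Theorem~\ref{thm:main} presupposes $s \ge 2$ and $d_{j,1} > 0$.) We write
\[
    D_{j,k} = d_{j,1} + \dots + d_{j,k}, \qquad D_{j,0} = 0.
\]
Bidder $i$ has value $v_{i,j} \ge 0$ in auction $j$, and slot $k$ is worth $d_{j,k} v_{i,j}$ to her. The optimal welfare $\opt_j$ of auction $j$ is obtained by filling the slots in decreasing order of value.

\paragraph{The generalized second-price auction.}
Every bidder places a nonnegative bid in every auction. Each auction ranks the bidders by decreasing bid, with ties going to the smaller index. If bidder $i$ has rank $k$ in auction $j$, she receives $\val_{i,j} = d_{j,k} v_{i,j}$. Her payment $p_{i,j}$ is $d_{j,k}$ times the bid of rank $k + 1$, or $0$ if there is no such bid.

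\paragraph{Equilibria and the price of anarchy.}
Bidders choose their bid vectors independently, possibly at random. These strategies form an equilibrium if, given the others, the strategy of each bidder $i$ maximizes $\sum_j \bE[\val_{i,j}]$ subject to the ROI constraint $\sum_j \bE[p_{i,j}] \le \sum_j \bE[\val_{i,j}]$. The price of anarchy is
\[
    \poa(m, s, \{d_{j,k}\}) = \inf \frac{\sum_{i,j} \bE[\val_{i,j}]}{\sum_j \opt_j},
\]
where the infimum ranges over all $n$, all values with $\sum_j \opt_j > 0$, and all equilibria.

\paragraph{Proxy values.}
Given the bids, the {\em proxy value} $\pval_{i,j}$ is the value that bidder $i$ would receive in auction $j$ if she alone changed her bid to $v_{i,j}$.

\section{The Proof at a Glance}
\label{sec:glance}

\paragraph{The existing approach.}
\citet{source} observe that equilibrium welfare is at least the total proxy value, and also at least the total payment. Within an auction, they account for a leading group of bidders using the proxy value of the highest-value bidder and the payments for the leading slots. We keep both ideas. For the remaining bidders, they cut the discount factors into a triangular array of increments and allot the payments along its diagonals. Each auction then yields a region of the plane that trades proxy value against payment. Their bound comes from finding the edge at which the line $x = y$ enters the convex hull of these regions.

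\paragraph{Our approach.}
Two changes remove most of this work. First, payments need not be divided. For $i \ge 2$, if the bidder with the $i$-th highest value cannot reach slot $i$ by bidding truthfully, then the payment for slot $i - 1$ alone covers her whole share of the optimum. Second, we fix weights for proxy value and payment in advance and use them in every auction. Aggregation, over auctions and over random bids, is then just addition.

\section{Bounding the Optimal Welfare of an Individual Auction}
\label{sec:one}

In this section the bids are arbitrary numbers, and incentives play no role.

\begin{lemma}
\label{lem:one}
    Fix an auction $j$, and let $\lambda, \mu \ge 1$ satisfy
    \begin{equation}
    \label{eq:weights}
        D_{j,k} \le \lambda \, d_{j,k+1} + \mu \, D_{j,k-1} \qquad \text{for all } k \in [s].
    \end{equation}
    Then, for all values and all bids,
    \begin{equation}
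    \label{eq:cover}
        \opt_j \le \lambda \sum_i \pval_{i,j} + \mu \sum_i p_{i,j}.
    \end{equation}
\end{lemma}

\begin{proof}
    Drop the index $j$. We may assume $n > s$, by adding bidders who have value $0$, bid $0$ and lose all ties. Rename the bidders so that $v_1 \ge v_2 \ge \cdots$; thus $\opt = \sum_{i \le s} d_i v_i$. Let $\beta_1 \ge \beta_2 \ge \cdots$ be the bids in sorted order, so that the payment for slot $\ell$ is $P_\ell = d_\ell \beta_{\ell+1}$. A bidder who bids more than $\beta_\ell$ has at most $\ell - 1$ others ranked above her, so
    \begin{equation}
    \label{eq:outbid}
        \beta_\ell < v_i \quad \Longrightarrow \quad \pval_i \ge d_\ell v_i.
    \end{equation}

    Let $k \in [s]$ be the first slot with $\beta_{k+1} < v_1$, or $k = s$ if there is none. Then $P_\ell \ge d_\ell v_1$ for all $\ell < k$. Also $\pval_1 \ge d_{k+1} v_1$, by~\eqref{eq:outbid} or because $d_{s+1} = 0$. Hence~\eqref{eq:weights} gives
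    \begin{equation}
    \label{eq:head}
        \sum_{i \le k} d_i v_i \le D_k v_1 \le \lambda \, d_{k+1} v_1 + \mu \, D_{k-1} v_1 \le \lambda \, \pval_1 + \mu \sum_{\ell < k} P_\ell.
    \end{equation}
    Now let $k < i \le s$. If $\beta_i < v_i$, then $\pval_i \ge d_i v_i$ by~\eqref{eq:outbid}. Otherwise $P_{i-1} = d_{i-1} \beta_i \ge d_i v_i$. Since $\lambda, \mu \ge 1$, in both cases
    \begin{equation}
    \label{eq:tail}
        d_i v_i \le \lambda \, \pval_i + \mu \, P_{i-1}.
    \end{equation}
    Add~\eqref{eq:tail} for $i = k + 1, \dots, s$ to~\eqref{eq:head}. No proxy value or payment appears twice, so~\eqref{eq:cover} follows.
\end{proof}

\section{Summing over All Auctions}
\label{sec:all}

It remains to choose the weights. We take the smallest $\lambda$ that~\eqref{eq:weights} allows in all auctions, and then the smallest $\mu$.

\begin{theorem}[Theorem~1 of \citealp{source}]
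\label{thm:main}
    For any $m$, any $s \ge 2$ and any discount factors $\{d_{j,k}\}$, let $j_0$ be an auction minimizing $d_{j,2} / d_{j,1}$. Then
    \[
        \poa(m, s, \{d_{j,k}\}) \ge \min_{j \in [m],\ 2 \le k \le s} \frac{d_{j_0,2} \, D_{j,k-1}}{d_{j_0,1} \, D_{j,k-1} - d_{j_0,1} \, d_{j,k+1} + d_{j_0,2} \, D_{j,k}}.
    \]
\end{theorem}

\begin{proof}
    If $d_{j_0,2} = 0$, all numerators vanish, the bound is read as $0$, and there is nothing to prove. Otherwise, let
    \[
        \lambda = \frac{d_{j_0,1}}{d_{j_0,2}}, \qquad \mu = \max_{j \in [m],\ 2 \le k \le s} \frac{D_{j,k} - \lambda \, d_{j,k+1}}{D_{j,k-1}}.
    \]
    Clearly $\lambda \ge 1$, and taking $k = s$ shows $\mu \ge 1$. Every auction satisfies~\eqref{eq:weights}: for $k = 1$ by the choice of $j_0$, and for $k \ge 2$ by the choice of $\mu$.

    Consider an equilibrium with welfare $W = \sum_{i,j} \bE[\val_{i,j}]$. The ROI constraints give $\sum_{i,j} \bE[p_{i,j}] \le W$. A bidder who bids her value in every auction never pays more than she receives. This deviation is therefore feasible and cannot raise her expected value, so $\sum_{i,j} \bE[\pval_{i,j}] \le W$. Summing~\eqref{eq:cover} over $j$ and taking expectations, we get
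    \begin{equation}
    \label{eq:sum}
        \sum_j \opt_j \le \lambda \sum_{i,j} \bE[\pval_{i,j}] + \mu \sum_{i,j} \bE[p_{i,j}] \le (\lambda + \mu) \, W.
    \end{equation}
    Thus the PoA is at least $1 / (\lambda + \mu)$. This is the stated bound, because
    \[
        \lambda + \mu = \max_{j \in [m],\ 2 \le k \le s} \frac{d_{j_0,1} \, D_{j,k-1} - d_{j_0,1} \, d_{j,k+1} + d_{j_0,2} \, D_{j,k}}{d_{j_0,2} \, D_{j,k-1}},
    \]
    and each of these fractions is positive, as $d_{j,k+1} \le D_{j,k-1}$ for $k \ge 2$.
\end{proof}

\paragraph{The simplified bound.}
The other lower bound of \citet{source} is the case of equal weights.

\begin{corollary}[Corollary~1 of \citealp{source}]
\label{cor:simple}
    In the setting of Theorem~\ref{thm:main},
    \[
        \poa(m, s, \{d_{j,k}\}) \ge \frac{c}{2}, \qquad \text{where } c = \min_{j \in [m],\ k \in [s]} \frac{D_{j,k-1} + d_{j,k+1}}{D_{j,k}}.
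    \]
\end{corollary}

\begin{proof}
    We may assume $c > 0$, and $c \le 1$ because $d_{j,k+1} \le d_{j,k}$. So Lemma~\ref{lem:one} applies to every auction with $\lambda = \mu = 1/c$, and~\eqref{eq:sum} holds with these weights.
\end{proof}

\section{Tightness of the Weights}
\label{sec:tight}

In a separate theorem, which we neither use nor reprove, \citet{source} give for each $t \in (0, 1/2)$ an instance whose PoA and lower bound both equal $t$. For other discount factors there can be slack, since~\eqref{eq:head} ignores the proxy values of bidders $2, \dots, k$. The standard device of integrating over thresholds identifies exactly which weights are valid. Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:weights}
    Fix an auction $j$ and $\lambda, \mu \ge 0$. Inequality~\eqref{eq:cover} holds for all $n$, all values and all bids if and only if
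    \begin{equation}
    \label{eq:exact}
        D_{j,a} \le \lambda \, a \, d_{j,k+1} + \mu \, D_{j,k-1} \qquad \text{for all } a, k \in [s].
    \end{equation}
    If~\eqref{eq:exact} holds in every auction, then $\poa(m, s, \{d_{j,k}\}) \ge 1 / (\lambda + \mu)$.
\end{theorem}

\begin{proof}
    We keep the notation from the proof of Lemma~\ref{lem:one}. For necessity, take $a$ bidders who have value $1$ and bid $0$, and $k$ bidders who have value $0$ and bid $1 + \eps$, where $\eps > 0$. The optimal welfare is $D_a$, the total proxy value is $a \, d_{k+1}$, and the total payment is $(1 + \eps) D_{k-1}$. Letting $\eps \to 0$ in~\eqref{eq:cover} gives~\eqref{eq:exact}.

    For sufficiency, let $t > 0$, and let $a(t)$ be the number of $i \in [s]$ with $v_i > t$. Let $k(t)$ be the first slot $k$ with $\beta_{k+1} \le t$, or $s$ if there is none. Whenever $t < v_i$, we have $\pval_i \ge d_{k(t)+1} v_i$, by~\eqref{eq:outbid} or because $d_{s+1} = 0$. Averaging over $t \in (0, v_i)$ gives $\pval_i \ge \int_0^{v_i} d_{k(t)+1} \, \mathrm{d}t$, which is also true when $v_i = 0$. Summing over $i \in [s]$,
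    \[
        \sum_i \pval_i \ge \int_0^\infty a(t) \, d_{k(t)+1} \, \mathrm{d}t.
    \]
    Writing each value or bid $x$ as $\int_0^\infty \mathbf{1}[x > t] \, \mathrm{d}t$, we also have
    \[
        \opt = \int_0^\infty D_{a(t)} \, \mathrm{d}t, \qquad \sum_{\ell \le s} P_\ell \ge \int_0^\infty D_{k(t)-1} \, \mathrm{d}t.
    \]
    The inequality in~\eqref{eq:exact} is trivial for $a = 0$, so we may apply it with $a = a(t)$ and $k = k(t)$ and integrate. This gives~\eqref{eq:cover}. The bound on the PoA follows as in~\eqref{eq:sum}.
\end{proof}

\paragraph{An example with a strict improvement.}
Let $m = 2$ and $s = 3$, with discount factors $(1, 1, 2/5)$ in both auctions. The proof of Theorem~\ref{thm:main} takes $\lambda = 1$ and $\mu = 8/5$, and gives $5/13$. However, $\lambda = 1$ and $\mu = 6/5$ satisfy~\eqref{eq:exact}. Its left side is $1$, $2$, $12/5$ for $a = 1, 2, 3$, and its right side is $a$, $(2a + 6)/5$, $12/5$ for $k = 1, 2, 3$. So the PoA is at least $5/11$.

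A variant of the hard instance of \citet{source} matches this. There are six bidders. Bidders $1$ and $2$ have value $1 + \eps$ in auction $1$, bidders $4$, $5$ and $6$ have value $1$ in auction $2$, and all other values are $0$. Bidders $1$, $2$ and $3$ bid $1 + \eps$ in auction $2$, and all other bids are $0$. By the tie-breaking rule, bidders $1$ and $2$ each receive $1 + \eps$ in auction $1$ and pay $1 + \eps$ in auction $2$. Everyone else receives and pays $0$, so all ROI constraints hold.

Bidders $1$, $2$ and $3$ already receive the largest value they possibly can. Each of the others can get value only in auction $2$, by paying $1 + \eps$ times that value, so even a randomized deviation with positive expected value violates her ROI constraint. The bids therefore form an equilibrium. Its welfare is $2(1 + \eps)$, while the optimal welfare is $2(1 + \eps) + 12/5$. Letting $\eps \to 0$ shows that the PoA is exactly $5/11$.

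\end{document}
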